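# A Short Analysis of Local Chebyshev Graph Propagation: A Sum-of-Squares Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

ChebyPush, introduced by Yang, Li, Liao, Lin and Wang, is a local algorithm for graph propagation. Their main theorem asserts, under a stability assumption, that it attains degree-normalized error $\epsilon_a$ in time $O(\min\{K^2/\epsilon_a,Km\})$, where $K$ is the truncation step and $m$ is the number of edges. We give a short proof of these bounds from a single identity: the triangle inequality yields the error, and a sum of squares yields the running time. The proof requires a small correction to the algorithm. Each push leaves half of its threshold behind, and the thresholds are divided by the stability constant. Some correction is unavoidable, because the theorem is false as stated. On graphs with stability constant 3, the original algorithm can take time $\Omega(K^3/(\epsilon_a\log^2K))$, even for personalized PageRank. The same sum of squares gives a nearly matching upper bound for the original algorithm.

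## 1 Introduction

Many node similarity measures have the form $f(P)e_s$, where $P$ is the random walk matrix of a graph and $s$ is a source node. Computing such a vector is called graph propagation (GP). The standard examples are single-source personalized PageRank (SSPPR) and heat kernel PageRank. On large graphs one wants a local algorithm, whose cost does not depend on the size of the graph.

Yang et al. [1] proposed such an algorithm, ChebyPush. It expands $f$ in Chebyshev polynomials and runs their three-term recurrence only at nodes whose residual exceeds a threshold. The analysis in [1, Section 4.3], the only one we know of, bounds the cost of each iteration through the $l_1$-norm of the computed residual. This norm is hard to control because the residual has both signs, and that step of the argument has a gap.

We avoid the step altogether. The formula that expresses the error in terms of the unpushed residuals is a convolution with a positive semidefinite kernel, and this fact bounds the total cost directly. Our contributions are as follows.

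**A short proof.** We obtain the error and time bounds of [1], for the same graphs and functions and under the same assumption, for a corrected ChebyPush (Theorem 3.4). The proof needs no bound on the cost of an individual iteration and no bound on the norm of a computed residual. Its only external tool is the spectral theorem.

**The guarantees of the original algorithm.** We do not prove the statement of [1] for the uncorrected algorithm in general, since it is false (Theorem 4.2). We prove that it holds when the stability constant is 1. For larger constants we prove the time bound $O(K^3/\epsilon_a)$, which is tight up to a factor $\log^2K$ (Theorem 4.1). These results justify the correction, and the short proof does not depend on them.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $m$ edges and no isolated nodes. Write $\mathcal N(u)$ for the neighbors of $u$, $d_u$ for its degree, $e_u$ for its indicator vector, and $\mathrm{vol}(S)=\sum_{u\in S}d_u$. With adjacency matrix $A$ and degree matrix $D$, put $P=AD^{-1}$. We use

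$$\langle a,b\rangle=\sum_u\frac{a(u)b(u)}{d_u},\qquad \|a\|^2=\langle a,a\rangle .$$

For this inner product $P$ is self-adjoint with spectrum in $[-1,1]$. Fix an orthonormal eigenbasis $\{\phi_i\}$ with $P\phi_i=\cos\theta_i\,\phi_i$.

The Chebyshev polynomials satisfy $T_0=1$, $T_1(x)=x$, $T_{k+1}=2xT_k-T_{k-1}$ and $T_k(\cos\theta)=\cos k\theta$. For a GP function $f=\sum_{k\ge0}c_kT_k$ and a truncation step $K\ge1$, define

$$r_k=T_k(P)e_s,\qquad y=f(P)e_s,\qquad \tilde y=\sum_{k=0}^Kc_kr_k,\qquad \tau_k=\sum_{l=k}^K|c_l| .$$

The *degree-normalized error* of an estimate $\hat y$ is $\|D^{-1}(y-\hat y)\|_\infty$. As in the analysis of [1], we normalize $\sum_k|c_k|\le1$ and take $K$ large enough that

$$\|D^{-1}(y-\tilde y)\|_\infty<\epsilon_a/2. \tag{1}$$

Condition (1) follows from the condition $\|y-\tilde y\|_2<\epsilon_a/2$ used in [1]. It also follows from $\sum_{k>K}|c_k|<\epsilon_a/2$, since $\|D^{-1}r_k\|_\infty\le\|r_k\|\le1$. We assume $c_K\ne0$, by dropping trailing zeros. We also assume $\epsilon_a\le1$, since otherwise the zero vector is a valid answer.

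### 2.2 The Existing Analysis and Its Limitations

ChebyPush (Algorithm 1 below, with its original parameters) pushes the whole residual of a node $u$ in iteration $k$ if its absolute value exceeds $\epsilon_kd_u$, where $\epsilon_k=\epsilon_a/(4K\tau_k)$. Its analysis assumes the following.

**Assumption 1 (Stability [1]).** There is a universal constant $C$ such that $\|T_k(P)\|_1=\|T_k(P^T)\|_\infty\le C$ for all $k\ge1$.

Since $\|P\|_1=1$, we have $C\ge1$, so the bound also holds for $k=0$.

**Claim 2.1 (Main theorem of [1]).** *Under Assumption 1, ChebyPush has degree-normalized error less than $\epsilon_a$ and runs in time $O(\min\{K^2/\epsilon_a,Km\})$.*

The argument in [1] infers that the computed residuals have $l_1$-norm $O(1)$ because the thresholds are small. However, a threshold bounds each unpushed entry and does not bound the sum of these entries. In addition, the error calculation uses 1 in place of $C$.

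The pseudocode in [1] stops after iteration $K-1$, while its analysis includes iteration $K$. We follow the analysis. Our counterexamples apply to both versions.

## 3 A Short Analysis of Chebyshev Push

We first study the recurrence when each residual is split arbitrarily into a pushed part and a retained part. We then choose the split and prove the theorem.

### 3.1 Split Chebyshev Recurrence

**Definition 3.1 (Split Chebyshev recurrence).** Let $x_0=e_s$, $\delta_0=0$ and $\hat r_1=Pe_s$. For each $k\ge1$, choose any decomposition $\hat r_k=x_k+\delta_k$ and set

$$\hat r_{k+1}=2Px_k-x_{k-1}+\delta_{k-1}. \tag{2}$$

When $x_k$ is the restriction of $\hat r_k$ to a set of nodes, this is the subset Chebyshev recurrence of [1]. The next identity was found there for that case.

**Lemma 3.2.** *For every $k\ge0$,*

$$r_k-x_k=\delta_k+2\sum_{l=1}^{k-1}T_{k-l}(P)\delta_l. \tag{3}$$

*Proof.* Both sides equal $0$ at $k=0$ and $\delta_1$ at $k=1$. It suffices to check that both satisfy

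$$z_{k+1}-2Pz_k+z_{k-1}=\delta_{k+1}-\delta_{k-1}.$$

For the left side, subtract (2) from the Chebyshev recurrence. For the right side, the coefficients of $\delta_{k+1}$, $\delta_k$ and $\delta_{k-1}$ are $I$, $2P-2P=0$ and $2T_2(P)-4P^2+I=-I$. The earlier coefficients vanish by the Chebyshev recurrence. ∎

Pairing (3) with $\delta_k$ produces a sum of squares.

**Lemma 3.3.** *For every $j\ge1$,*

$$\sum_{k=1}^j\langle\delta_k,r_k-x_k\rangle=\sum_i\Big|\sum_{k=1}^j\langle\delta_k,\phi_i\rangle e^{\mathrm ik\theta_i}\Big|^2\ge0 .$$

*Proof.* By (3) and self-adjointness, the left side is

$$\sum_{k,l=1}^j\langle\delta_k,T_{|k-l|}(P)\delta_l\rangle=\sum_i\sum_{k,l=1}^j\langle\delta_k,\phi_i\rangle\langle\delta_l,\phi_i\rangle\cos\big((k-l)\theta_i\big).$$

This is the expansion of the right side. ∎

### 3.2 The Corrected ChebyPush Algorithm

Lemma 3.3 bounds $\sum_k\langle\delta_k,x_k\rangle$ by $\sum_k\langle\delta_k,r_k\rangle$. The latter involves the exact vectors $r_k$, to which Assumption 1 applies. To make the former count the work, we let each pushed node retain part of its residual.

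**Algorithm 1: ChebyPush with parameters $(\eta,\kappa)$.** The thresholds are $\epsilon_k=\epsilon_a/(4\kappa K\tau_k)$.

1. Set $\hat y=c_0e_s$, $r_{cur}=Pe_s$ and $r_{new}=-e_s$.
2. For $k=1,\dots,K$:
   - For each $u$ in $S_k=\{u:|r_{cur}(u)|>\epsilon_kd_u\}$:
     - set $x=r_{cur}(u)-\eta\,\epsilon_kd_u\,\mathrm{sign}(r_{cur}(u))$;
     - add $c_kx$ to $\hat y(u)$;
     - add $2x/d_u$ to $r_{new}(v)$ for every $v\in\mathcal N(u)$;
     - subtract $2x$ from $r_{cur}(u)$.
   - Swap $r_{cur}$ and $r_{new}$.
3. Return $\hat y$.

The *original* algorithm has $(\eta,\kappa)=(0,1)$. The *corrected* algorithm has $(\eta,\kappa)=(\tfrac12,C)$.

Let $\hat r_k$ be the value of $r_{cur}$ at the start of iteration $k$. Let $x_k$ be the vector of amounts $x$ pushed in that iteration, and put $\delta_k=\hat r_k-x_k$. The iteration adds $2Px_k$ to $r_{new}$ and turns $r_{cur}$ into $\delta_k-x_k$ before the swap. Hence (2) holds, and both versions satisfy

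$$\hat y=\sum_{k=0}^Kc_kx_k,\qquad \|D^{-1}\delta_k\|_\infty\le\epsilon_k. \tag{4}$$

**Local implementation.** The thresholds are nondecreasing, so an unpushed entry need not be tested again until it changes. Thus $S_{k+1}\subseteq\mathcal N(S_k)\cup S_{k-1}$, where $S_0=\{s\}$, and all tests after the first iteration can be charged to earlier pushes or to the initialization.

If $\epsilon_1d_s\ge1$, no initial entry exceeds its threshold, and we return $c_0e_s$ at once. Otherwise the initialization costs $O(d_s)$, with $d_s<1/\epsilon_1\le4\kappa K/\epsilon_a$. Computing the thresholds costs $O(K)$. The running time is therefore $O(Km)$, and it is also

$$O\Big(\kappa K/\epsilon_a+\sum_{k=1}^K\mathrm{vol}(S_k)\Big). \tag{5}$$

### 3.3 Theoretical Analysis of the Corrected Algorithm

**Theorem 3.4.** *Under Assumption 1, the corrected ChebyPush satisfies*

$$\max_{u\in\mathcal V}\frac{|y(u)-\hat y(u)|}{d_u}<\epsilon_a,\qquad \sum_{k=1}^K\mathrm{vol}(S_k)\le\frac{16C^2K^2}{\epsilon_a}.$$

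*In particular, it runs in time $O(\min\{K^2/\epsilon_a,Km\})$.*

*Proof.* We begin with the error. Since $D^{-1}T_j(P)=T_j(P^T)D^{-1}$, equations (3) and (4) give $\|D^{-1}(r_k-x_k)\|_\infty\le2C\sum_{l\le k}\epsilon_l$. Hence

$$\|D^{-1}(\tilde y-\hat y)\|_\infty\le2C\sum_{k=1}^K|c_k|\sum_{l=1}^k\epsilon_l=2C\sum_{l=1}^K\tau_l\epsilon_l=\frac{C\epsilon_a}{2\kappa}. \tag{6}$$

As $\kappa=C$, adding (1) proves the error bound.

We turn to the work. At a node $u\in S_k$, the entries $x_k(u)$ and $\delta_k(u)$ have the same sign, and both have absolute value at least $\epsilon_kd_u/2$. Outside $S_k$, the vector $x_k$ vanishes. Together with (4), this gives

$$\langle\delta_k,x_k\rangle\ge\tfrac14\epsilon_k^2\,\mathrm{vol}(S_k),\qquad \langle\delta_k,r_k\rangle\le\epsilon_k\|r_k\|_1\le C\epsilon_k .$$

By Lemma 3.3, the numbers $g_k=4C\epsilon_k-\epsilon_k^2\,\mathrm{vol}(S_k)$ have nonnegative partial sums. The weights $w_k=\epsilon_k^{-2}$ are nonincreasing, so with $w_{K+1}=0$,

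$$\sum_{k=1}^Kw_kg_k=\sum_{j=1}^K(w_j-w_{j+1})\sum_{k=1}^jg_k\ge0 .$$

This says that $\sum_k\mathrm{vol}(S_k)\le4C\sum_k1/\epsilon_k$. Since $1/\epsilon_k\le4CK/\epsilon_a$, the volume bound follows, and (5) gives the running time. ∎

## 4 Why the Correction Is Needed

In the original algorithm $\langle\delta_k,x_k\rangle=0$, so Lemma 3.3 no longer counts the pushes. We show that this can cost almost a factor $K$ in the running time, and never more than a factor $K$.

### 4.1 Guarantees of the Original Algorithm

**Theorem 4.1.** *Under Assumption 1, the original ChebyPush has degree-normalized error less than $(1+C)\epsilon_a/2$ and runs in time $O(\min\{K^3/\epsilon_a,Km\})$. If $C=1$, Claim 2.1 holds as stated.*

*Proof.* The error bound follows from (1) and (6) with $\kappa=1$.

By (3), the coordinate of $r_k-\hat r_k$ along $\phi_i$ is

$$2\,\mathrm{Re}\Big(e^{-\mathrm ik\theta_i}\sum_{l<k}\langle\delta_l,\phi_i\rangle e^{\mathrm il\theta_i}\Big).$$

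Lemma 3.3 therefore gives $\|r_k-\hat r_k\|^2\le4\sum_{l<k}\langle\delta_l,r_l\rangle\le4C(k-1)\epsilon_k$. At each $u\in S_k$, either $|r_k(u)|$ or $|r_k(u)-\hat r_k(u)|$ exceeds $\epsilon_kd_u/2$. Thus

$$\mathrm{vol}(S_k)\le\frac{2\|r_k\|_1}{\epsilon_k}+\frac{4\|r_k-\hat r_k\|^2}{\epsilon_k^2}\le\frac{16Ck}{\epsilon_k},$$

and (5) gives the time bound.

Now let $C=1$. The columns of $T_k(P)$ sum to $T_k(1)=1$, so all its entries are nonnegative. For the diagonal of $T_2(P)$, this means that $\sum_{v\in\mathcal N(u)}1/d_v\ge d_u/2$ at every node $u$.

Suppose that some $d_u\ge3$. The inequality at a leaf shows that $u$ has no leaf neighbor. The inequality at $u$ then forces each neighbor $v$ to have degree 2. The inequality at $v$ forces its other neighbor $w$ to be a leaf. But then $T_3(P)e_w=2Pe_u-e_v$ is negative at $v$, a contradiction.

So all degrees are at most 2. As $S_k$ lies within distance $k$ of $s$, we get $\sum_k\mathrm{vol}(S_k)=O(K^2)$. ∎

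### 4.2 A Counterexample for SSPPR

**Theorem 4.2.** *There are SSPPR instances with $K\to\infty$, satisfying Assumption 1 with $C=3$ and $\|y-\tilde y\|_2<\epsilon_a/2$, on which the original ChebyPush performs $\Omega(K^3/(\epsilon_a\log^2K))$ edge updates. Hence Claim 2.1 is false.*

In the construction, the exact recurrence has an oscillation that stays in the source's layer because of a cancellation. Thresholding breaks the cancellation, and the oscillation then emits a traveling pulse every six iterations.

*Proof.* Let $L$ be a large integer, and set

$$M=L^5,\qquad \beta=2^{-1/L},\qquad K=\lceil10L\log_2L\rceil,\qquad \epsilon_a=\frac{K}{(1+\beta)M^2}.$$

**The graph.** Take layers $V_0,\dots,V_K$ of $M$ nodes each, join consecutive layers completely, and let $s\in V_1$. Let $\mu_j$ be the uniform probability vector on $V_j$, extended to all integers $j$ by $\mu_{-j}=\mu_j=\mu_{j+2K}$. Then $P\mu_j=(\mu_{j-1}+\mu_{j+1})/2$, and $P(e_v-\mu_j)=0$ for $v\in V_j$. Consequently

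$$T_k(P)e_v=\tfrac12(\mu_{j-k}+\mu_{j+k})+T_k(0)(e_v-\mu_j), \tag{7}$$

so Assumption 1 holds with $C=3$.

**The function.** SSPPR with $\alpha=(1-\beta)^2/(1+\beta^2)$ has the Poisson kernel expansion

$$f(x)=\frac{\alpha}{1-(1-\alpha)x}=\frac{1-\beta}{1+\beta}\Big(1+2\sum_{k\ge1}\beta^kT_k(x)\Big).$$

Since $\beta^K\le M^{-2}$, we have $\sum_{k>K}c_k\le2\epsilon_a/K$. By (7), $\|y-\tilde y\|_2\le6\epsilon_a/K<\epsilon_a/2$.

**The thresholds.** Put $h_k=2M^2\epsilon_k=1/(4(\beta^k-\beta^{K+1}))$. For $k\le3L$,

$$2^{k/L-2}<h_k\le2^{k/L-2}+O(M^{-2}). \tag{8}$$

The graph is bipartite, so $r_{cur}$ and $r_{new}$ live on opposite sides, and we track their sum $\rho$. Iteration $k$ examines the layers $V_j$ with $j+k$ odd. It pushes a node $u$ of an inner layer when $M|\rho(u)|>h_k$, and a node of $V_0$ when $M|\rho(u)|>h_k/2$. A push at $u$ is the linear map

$$R_u\rho=\rho-2\rho(u)(I-P)e_u .$$

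**Iterations $k<2L$.** For $k<L$ we have $h_k<1/2$, while the entries in (7) are multiples of $1/(2M)$. So every nonzero examined entry is pushed, and iteration $L$ starts from

$$\rho=r_L-r_{L-1}=\tfrac12(\mu_{L+1}-\mu_L+\mu_{L-1}-\mu_{L-2})\pm(e_s-\mu_1).$$

From now on $h_k>1/2$. The first term therefore stays fixed until some push reaches its layers. This will not happen by iteration $5L/2$, so we omit that term.

For $L\le k<2L$ we have $h_k<1$. Each even iteration pushes all of $V_1$, which only negates $e_s-\mu_1$. Since the rules are symmetric under a change of sign, we may assume that iteration $2L$ starts from $e_s-\mu_1$.

**Iterations $2L\le k\le5L/2$.** Here $1<h_k<3/2$. We first follow a model state $\tilde\rho=ae_s+\sum_jb_j\mu_j$. It obeys the rules of the algorithm with one exception: when $s$ is the only pushed node of $V_1$, the amount pushed is $a$ instead of $a+b_1/M$. The moves of the model are as follows.

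- Pushing $s$ alone adds $a$ to $b_0$ and $b_2$, then negates $a$.
- Pushing $V_0$ adds $2b_0$ to $b_1$, then negates $b_0$.
- Pushing $V_1$ adds $a+b_1$ to $b_0$ and $b_2$, then negates $a$ and $b_1$.
- Pushing $V_j$, for $2\le j<K$, adds $b_j$ to $b_{j-1}$ and $b_{j+1}$, then negates $b_j$.

The table gives the model state at the start of iteration $2L+t$.

| $t$ | $a$ | $b_0$ | $b_1$ | $b_2$ | $b_3$ | pushed |
|---|---|---|---|---|---|---|
| 0 | 1 | 0 | −1 | 0 | 0 | $s$ |
| 1 | −1 | 1 | −1 | 1 | 0 | $V_0$ |
| 2 | −1 | −1 | 1 | 1 | 0 | $s$ |
| 3 | 1 | −2 | 1 | 0 | 0 | $V_0$ |
| 4 | 1 | 2 | −3 | 0 | 0 | $V_1$ |
| 5 | −1 | 0 | 3 | −2 | 0 | $V_2$ |
| 6 | −1 | 0 | 1 | 2 | −2 | $s$, $V_3$ |

Row 6 is the negative of row 0 plus the *pulse* $2(\mu_2-\mu_3)$. Pushing $V_{j+1}$ turns a pulse $\pm2(\mu_j-\mu_{j+1})$ into $\pm2(\mu_{j+1}-\mu_{j+2})$. So each pulse advances one layer per iteration, and it vacates its rear layer before that layer is examined again.

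The six steps thus repeat with alternating signs. The pulses stay six layers apart, and none passes layer $L/2$ during these iterations. Iteration $2L+t$ pushes one layer for each of $\lfloor t/6\rfloor$ pulses.

**The algorithm follows the model.** On vectors whose entries sum to zero, define $\|z\|_*^2=\langle z,(I-P)^{-1}z\rangle$. Then $\|z\|\le\sqrt2\|z\|_*$. Every push is an isometry for this norm, because

$$\|R_uz\|_*^2=\|z\|_*^2-4z(u)\langle z,e_u\rangle+4z(u)^2\langle e_u,(I-P)e_u\rangle=\|z\|_*^2 .$$

An exceptional move has $|b_1|=1$. It therefore differs from $R_s$ by $\pm\frac2M(I-P)e_s$, whose $*$-norm is $\sqrt2M^{-3/2}$.

The two processes agree at the start of iteration $2L$, so they push the same set in it. Suppose they have pushed the same sets before iteration $k$, where $2L<k\le5L/2$. Then $z=\rho-\tilde\rho$ satisfies $\|z\|\le LM^{-3/2}$. By symmetry, $z$ is constant on each $V_j\setminus\{s\}$. Since all degrees are at most $2M$,

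$$M|z(u)|\le2M\|z\|\le2L^{-3/2}\quad(u\ne s),\qquad |z(s)|\le\sqrt{2M}\,\|z\|=o(1).$$

For $u\ne s$, the number $M\tilde\rho(u)$ is an integer, while by (8) both $h_k$ and $h_k/2$ are at distance $\Omega(1/L)$ from the integers. Also $|\tilde\rho(s)|\ge1-3/M$, far above the threshold at $s$. For large $L$, all tests in iteration $k$ therefore agree. By induction, the algorithm pushes the same sets as the model throughout.

**The cost.** Each inner layer has volume $2M^2$, so the number of edge updates is at least

$$2M^2\sum_{t\le L/2}\lfloor t/6\rfloor=\Omega(L^2M^2).$$

Finally, $L=\Theta(K/\log K)$ and $M^2=\Theta(K/\epsilon_a)$. ∎

**The factor $C$ in the thresholds.** For general $f$, the error bound of Claim 2.1 also needs a correction. Join $s$ to all leaves of a complete ternary tree of depth 11. This fixed graph satisfies Assumption 1 with the constant $C=\sqrt{2m}$, because $\|T_k(P)e_v\|_1\le\sqrt{2m}\,\|T_k(P)e_v\|\le\sqrt{2m}$.

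Take $f=T_{12}$, $K=12$ and $\epsilon_a=3\cdot10^{-4}$. Then $\epsilon_1d_s=3^{11}\epsilon_a/48>1$, so the original algorithm returns $0$. The root is at distance 12 from $s$, so only the leading term $2^{11}P^{12}$ of $T_{12}(P)$ contributes there. The degree-normalized error at the root is

$$\tfrac13\cdot2^{11}\cdot\tfrac12\cdot4^{-10}=\tfrac1{3072}>\epsilon_a .$$

## 5 Further Related Work

**Local PageRank computation.** The push method for local PageRank was analyzed by Andersen, Chung and Lang [2]. Leaving a fraction of the threshold at a pushed node appears in the work of Gleich and Mahoney [3], and is closely related to the soft thresholding of [4]. Fountoulakis and Martínez-Rubio [5] use a factor-two margin to charge activations in an accelerated method, and give instances on which that method loses locality.

For SSPPR, Cui, Wei and Yang [6] and Zhou [7] obtain time $\tilde O(1/(\sqrt\alpha\,\epsilon_a))$ with no stability assumption. Zhou's analysis, like ours, bounds the cumulative volume through an energy argument. These results are stronger for SSPPR, but they concern different algorithms and do not treat general GP functions.

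**Local polynomial iterations and positive kernels.** The recurrence, the form of the thresholds, identity (3) and the summation in (6) come from [1]. Other local versions of Chebyshev and Lanczos iterations are studied in [8, 9]. Pairing a convolution equation with its nonlinear term, and then using the positivity of the kernel, is a classical method for Volterra equations [10, 11]. Lemma 3.3 and its use in Theorem 4.1 are discrete instances of that method. The isometry in Section 4.2 is the familiar fact that over-relaxation with parameter 2 preserves energy.

## 6 Conclusion

Once each push retains half of its threshold, a single identity controls both the error and the work of ChebyPush. With thresholds scaled by the stability constant, it gives error less than $\epsilon_a$ in time $O(\min\{K^2/\epsilon_a,Km\})$. Without the retained part, the local time bound is $O(K^3/\epsilon_a)$, and the exponent 3 cannot be lowered even for SSPPR.
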